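# Heads Weigh as Much as Tails: A Short Proof of Pitt's Vertex Cover Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pitt's probabilistic algorithm covers a graph with positive vertex weights by flipping a biased coin for each uncovered edge and selecting one endpoint. Its expected cost is at most twice the optimum. We prove this with one identity and one inclusion. The vertices selected on heads have the same expected weight as those selected on tails, and the faces of the coins can be named so that heads always selects a vertex of an optimal cover.

## 1 Introduction

Finding a vertex cover of least weight is NP-hard, but a cover of at most twice the least weight can be found efficiently, as shown by Hochbaum [3] and by Bar-Yehuda and Even [2]. Pitt [6] obtained the same factor in expectation by selecting a random endpoint of each uncovered edge. His proof gives each vertex its expected cost in dollars, spreads the dollars over the incident edges, and moves them onto an optimal cover. Bar-Yehuda [1] later derived the result from a randomized local-ratio theorem, and Koufogiannakis and Young [5] generalized it using residual costs. Veldt [7] analyzed a related algorithm by turning the expected costs of the edges into a solution of the dual linear program. The simplest earlier proof we know of appears in Cornell lecture notes [4]. It shows by induction that, at every stage, the selected vertices inside an optimal cover weigh at least as much in expectation as those outside it.

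In this note we sort the selected vertices by the face of the coin that selected them. The two classes have exactly the same expected weight, for a reason that does not involve the optimal cover. The proof therefore needs no induction, case distinction, potential function, or redistribution of charges. We keep from Pitt the observation that the two outcomes of a flip contribute equally to its expected cost, which also underlies the other proofs. Our "heads" is a variant of the "good" flips in his proof for unweighted graphs. The contribution here is only the way the cover is split.

## 2 Definitions

Throughout, $G=(V,E)$ is a finite undirected graph whose vertices have weights $w(v)>0$. For $A\subseteq V$ we write $w(A)=\sum_{v\in A}w(v)$. A set *covers* an edge if it contains an endpoint of that edge. A *vertex cover* is a set that covers every edge, and it is *optimal* if no vertex cover weighs less. We call $G$ *unweighted* when all weights equal 1. Expectation over the coin flips is denoted by $\mathbb E$.

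## 3 Unweighted Vertex Cover Algorithm

We begin with fair coins, where the idea can be seen without calculation. The next section does not depend on this one.

**Algorithm U** (Pitt)

1. Start with $S$ empty, and go through the edges in any fixed order.
2. If $S$ does not cover the current edge $(u,v)$, flip a fair coin. Add $u$ to $S$ on heads, and $v$ on tails.
3. After the last edge, output $S$.

**Theorem 1** (Pitt). *If $G$ is unweighted and $C$ is an optimal vertex cover, then the output of U satisfies $\mathbb E|S|\le 2|C|$.*

*Proof.* The algorithm treats the two endpoints alike, so we may write every edge as $(u,v)$ with $u\in C$. Each head then adds a new vertex of $C$, so there are at most $|C|$ heads. Each edge is as likely to produce a tail as a head, so the expected number of tails is also at most $|C|$. □

## 4 Weighted Vertex Cover Algorithm

With weights, the coin is biased toward the lighter endpoint. Heads and tails need no longer be equally frequent, but they still add the same expected weight.

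**Algorithm W** (Pitt)

1. Start with $S$ empty, and go through the edges in any fixed order.
2. If $S$ does not cover the current edge $(u,v)$, flip a fresh coin that shows heads with probability $\frac{w(v)}{w(u)+w(v)}$. Add $u$ to $S$ on heads, and $v$ on tails.
3. After the last edge, output $S$.

Every edge is covered once its turn has passed, so the output is a vertex cover. No vertex is added twice, since a coin is flipped only when both endpoints lie outside $S$. Writing an edge as $(v,u)$ instead of $(u,v)$ merely exchanges the names "heads" and "tails".

**Theorem 2** (Pitt). *If $G$ has positive vertex weights and $C$ is an optimal vertex cover, then for every order of the edges the output of W satisfies $\mathbb E\,w(S)\le 2w(C)$.*

*Proof.* Write every edge as $(u,v)$ with $u\in C$. Let $H$ be the set of vertices added on heads and $T$ the set added on tails, so that $H\subseteq C$. If $r_{uv}$ is the probability that a coin is flipped for $(u,v)$, then

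$$
\mathbb E\,w(H)\;=\;\sum_{(u,v)\in E} r_{uv}\,\frac{w(u)\,w(v)}{w(u)+w(v)}\;=\;\mathbb E\,w(T),
$$

because such a flip adds $w(u)$ to $w(H)$ with probability $\frac{w(v)}{w(u)+w(v)}$, and adds $w(v)$ to $w(T)$ with probability $\frac{w(u)}{w(u)+w(v)}$. Hence $\mathbb E\,w(S)=2\,\mathbb E\,w(H)\le 2w(C)$. □

## 5 Remarks and Conclusion

The closest earlier proof is that of [4], whose weighted form we recount from memory. It maintains the invariant

$$\mathbb E\,w(S\setminus C)\le \mathbb E\,w(S\cap C)$$

by bounding the expected growth of each side at every flip. Those bounds must allow for two kinds of edge. An edge with one endpoint in $C$ contributes equally to the two sides, while an edge with both endpoints in $C$ contributes only to the right side. That proof is already short, and ours rests on the same fact about a single flip. The saving is that all edges now behave alike: counting a vertex selected on tails in $T$, *even when it belongs to $C$*, replaces the invariant and its two bounds by one symmetric formula. The cover $C$ is needed only for the inclusion $H\subseteq C$.

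Because this inclusion is the only estimate in the proof, we also obtain the exact value

$$\mathbb E\,w(S)=2w(C)-2\,\mathbb E\,w(C\setminus H).$$

For example, take an unweighted star with $m\ge1$ leaves and let $C$ consist of its center. The center is missing from $H$ only after $m$ tails, so $\mathbb E|S|=2(1-2^{-m})$. This recovers Pitt's observation that the factor two cannot be lowered for W.

Finally, the same proof gives the known factor $d$ for hypergraphs with positive vertex weights whose edges are nonempty and have at most $d$ vertices [1, 6]. For an uncovered edge $e$, select $v\in e$ with probability $a_e/w(v)$, where $a_e=\big(\sum_{x\in e}1/w(x)\big)^{-1}$. List the vertices of each edge so that the first lies in an optimal cover $C$. Let $H_j$ be the set of vertices selected in position $j$, and let $r_e$ be the probability that $e$ is uncovered at its turn. Then for $j=1,\dots,d$,

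$$\mathbb E\,w(H_j)=\sum_{e:\,|e|\ge j}r_e\,a_e\;\le\;\mathbb E\,w(H_1)\;\le\; w(C),$$

and summing over $j$ gives $\mathbb E\,w(S)\le d\,w(C)$.
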